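# Parametric Accuracy of Isotonic-Calibrated Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic-calibrated prediction-powered inference uses the same $n$ labels to fit a monotone calibration map and to estimate a mean. We ask what this reuse costs. Existing theory bounds the remainder of a linear expansion by $O_p(n^{-2/3})$. We show that the estimation error can be coupled, to within $O(\log^4 n/n)$, with an exactly normal variable that has the variance of the best monotone adjustment. The bias is therefore $O(\log^4 n/n)$ and, when that variance is nondegenerate, the uncorrected Wald interval has coverage error $O(\log^4 n/\sqrt n)$. Both rates are optimal up to logarithms. For binary outcomes the coupling holds for every distribution, with universal constants. It also holds for other discrete outcomes, for sub-exponential outcomes with nondegenerate noise and, in the discrete case, for random samples from any fixed population. No monotonicity or smoothness is assumed. The explanation is an exact identity: under Dirichlet weights, the isotonic plug-in estimator is a conditional expectation of the labeled mean and has an explicit Stein kernel.

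## 1 Introduction

We consider estimation of a population mean from $n$ labeled observations, $N$ unlabeled observations, and a fixed prediction score. Van der Laan and van der Laan (2026) propose to regress the outcome isotonically on the score and to average the fit over both samples. They prove that this estimator *calibeats* the score. To first order, it is as efficient as the best augmented inverse-probability weighted (AIPW) estimator built from a nondecreasing transformation of the score.

The method needs no sample splitting, so each label is used twice. As its authors point out, this destroys exact unbiasedness. Their remainder bound, $O_p(n^{-2/3})$, is only a factor $n^{-1/6}$ below the standard error. Linear regression adjustment, by comparison, has bias of order $1/n$. One might expect isotonic calibration to be much worse, since it typically fits about $n^{1/3}$ parameters on a partition chosen from the same labels.

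This raises a question that first-order theory does not address. Are the bias and coverage error of the isotonic estimator those of a nonparametric procedure or those of a parametric one? We show that they are parametric up to logarithms, however irregular the relation between score and outcome.

**Contributions.** The paper has three main results.

First, we identify a model in which reusing the labels costs nothing (Section 3). If the empirical distribution is replaced by a Dirichlet random measure, the isotonic plug-in estimator is exactly unbiased. It improves on the labeled mean for every convex loss, and its variance is at most that of the oracle monotone adjustment.

Second, we transfer this structure to the actual estimator with error $O(\log^4 n/n)$ (Section 4.1). This gives finite-sample bounds on bias, root mean squared error, and Wald coverage. The main step is a distribution-free stability bound for the level sets of isotonic regression.

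Third, we prove the same approximation for discrete outcomes under sampling without replacement from an arbitrary finite population (Section 4.2). This covers repeated splits of a fixed benchmark and each arm of a completely randomized trial.

Section 2 fixes notation. All proofs are in the appendices.

### 1.1 Related work

**Calibrated inference and regression adjustment.** The closest work is van der Laan and van der Laan (2026), which specializes the calibrated debiased machine learning of van der Laan, Luedtke and Carone (2024) to prediction-powered inference (PPI; Angelopoulos et al., 2023). Guo and Basse (2023) study the same isotonic imputation estimator under randomization and obtain an $o_p(n^{-1/2})$ remainder. We know of no earlier bound of nearly parametric order on its bias or coverage error. For linear adjustment, bias of order $1/n$ is analyzed by Freedman (2008) and Lin (2013), and Mani et al. (2025) give a finite-sample analysis of PPI++.

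**Isotonic regression.** The fit itself is far less accurate than its average. Its pointwise bias can be of order $n^{-1/3}$, up to logarithms (Dai et al., 2020), and the Berry–Esseen bounds of Han and Kato (2022) concern its non-normal pointwise limits. Rossellini et al. (2026) bound its calibration error for binary outcomes without distributional assumptions. We borrow two devices from this literature. One is differentiating the fit inside a Stein identity, which Meyer and Woodroofe (2000) do with respect to Gaussian responses and we do with respect to the weights. The other is combining level sets with strong approximation (Groeneboom, Hooghiemstra and Lopuhaä, 1999; Durot, 2007). Those papers assume a smooth, strictly monotone signal.

**Strong approximation.** We use the couplings of Komlós, Major and Tusnády (1975) and Sakhanenko (1984). Lemma 2 starts from Hájek's (1960) comparison of Bernoulli and simple random sampling. Lemma 3 is a variant of Theorem 1.2 of Chatterjee (2012), whose Theorem 1.4 also gives the Gaussian part of Lemma 2 for balanced samples.

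## 2 Two-Sample Setup

### 2.1 Data structure and notation

Let $T=m(X)$ be the score, $P_0$ the law of $(T,Y)$, and $\psi_0=E[Y]$. We observe $n\ge3$ independent copies of $(T,Y)$ and, independently, $N\ge1$ independent copies of $T$. Put $M=n+N$ and $\rho=n/M$. The labeled, unlabeled, and pooled empirical measures are $\mathbb P_n$, $\mathbb P_N^U$, and $\mathbb P_M$. For a law $P$ of $(T,Y)$, define
$$
\mathcal R(P)=\inf_{g\text{ nondecreasing}}P\{Y-g(T)\}^2 .
$$

Let $\hat f:\mathbb R\to\mathbb R$ be any nondecreasing function that attains $\mathcal R(\mathbb P_n)$ and stays within the range of the labeled outcomes. Both linear and step interpolation qualify, and ties in the score are allowed. The isotonic-calibrated estimator and its variance estimate are
$$
\hat\psi_{\rm iso}=\mathbb P_M\hat f,\qquad
\hat\sigma^2=\operatorname{Var}_{\mathbb P_n}\{Y-(1-\rho)\hat f\}+\rho(1-\rho)\operatorname{Var}_{\mathbb P_N^U}(\hat f).
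$$

A *lower set* is a left half-line, the empty set, or $\mathbb R$. If $P$ has finite support and isotonic fit $g_P$, then $P\{(Y-g_P)1_A(T)\}\ge0$ for every lower set $A$, with equality for sublevel sets of $g_P$ (Robertson, Wright and Dykstra, 1988). Hence $Pg_P=PY$ and, on the support of $P$,
$$
\{g_P\le a\}\ \text{is the largest lower set minimizing}\ A\mapsto P\{(Y-a)1_A(T)\}. \tag{1}
$$

### 2.2 Review of the first-order theory

For fixed $g$, the AIPW estimator $\mathbb P_Mg+\mathbb P_n(Y-g)$ is unbiased. Its smallest variance over nondecreasing $g$ is exactly $\sigma_n^2/n$, where
$$
\sigma_n^2=\rho\operatorname{Var}(Y)+(1-\rho)\mathcal R(P_0).
$$
The minimizer is the population isotonic fit $f_0$. Van der Laan and van der Laan (2026, Theorem 1) show that $\hat\psi_{\rm iso}$ differs from this oracle by
$$
R_{n,N}=(1-\rho)(\mathbb P_N^U-\mathbb P_n)(\hat f-f_0)=O_p(n^{-2/3}).
$$

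Sharpening this bound cannot give an approximation of order $1/n$. Conditioning on the labeled data shows that $ER_{n,N}^2\ge(1-\rho)^2E\operatorname{Var}_{P_0}(\hat f-f_0)/N$. This is of order $n^{-5/3}$ when $N=n$ and $\hat f$ converges at the cube-root rate. We therefore study the law of the estimator directly.

## 3 Isotonic Calibration under Dirichlet Weights

Let $P$ be a law with finitely many atoms $z=(t_z,y_z)$, and let $\alpha>0$. Take independent weights $W_z\sim\mathrm{Gamma}(\lambda_z,1)$ with shapes $\lambda_z=\alpha P\{z\}$. We regard $W$ and $\lambda$ as measures and put $Q=W/\sum_zW_z$, so that $Q\sim\mathrm{Dir}(\alpha P)$.

The measure $Q$ is a continuous analogue of an empirical distribution based on $\alpha$ labels. Fitting under $Q$ and averaging under $P$ gives the plug-in estimator
$$
\Psi=Pg_Q .
$$
Call the level sets $B$ of $g_Q$ its *blocks*. Let $\mathcal G$ be the $\sigma$-field generated by the blocks and the conditional laws $Q(\cdot\mid T\in B)$. Define
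$$
\kappa=\sum_BP(B)\operatorname{Var}_Q(Y\mid T\in B).
$$

**Theorem 1 (Exact calibeating).** *For every such $P$ and every $\alpha>0$, the following hold.*

1. *Given $\mathcal G$, the block masses $(Q(B))_B$ are Dirichlet with parameters $(\alpha P(B))_B$. Hence $\Psi=E[QY\mid\mathcal G]$ and $E\Psi=PY$.*
2. *For every continuously differentiable $\varphi$,*
$$\alpha E[(\Psi-PY)\varphi(\Psi)]=E[\kappa\varphi'(\Psi)].$$
3. $\operatorname{Var}(\Psi)=E\mathcal R(Q)/\alpha\le\mathcal R(P)/(\alpha+1)$.

Part 1 says that the partition, although chosen from the data, does not distort the distribution of its own block masses. Isotonic calibration is thus a Rao–Blackwellization of the labeled mean $QY$, and by Jensen's inequality its risk is no larger under any convex loss. Part 2 identifies $\kappa/\alpha$ as a Stein kernel, so $\Psi$ is close to normal whenever $\kappa$ is close to a constant. The upper bound in part 3 is the variance of the oracle AIPW estimator $Pg_P+Q(Y-g_P)$.

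## 4 Theory for Isotonic-Calibrated PPI

### 4.1 Gaussian approximation, bias, and coverage

**Assumption 1 (Outcomes).** One of the following holds.

(i) **Discrete outcomes:** $Y$ takes values in a finite set $\mathcal Y$.

(ii) **Nondegenerate noise:** with $\eta(T)=E[Y\mid T]$, there is $K<\infty$ such that, almost surely,
$$
|\eta(T)|\le K,\qquad E[e^{|Y-\eta(T)|/K}\mid T]\le2,\qquad \operatorname{Var}(Y\mid T)\ge K^{-2}.
$$

Neither case restricts the law of the score or the shape of $\eta$. Constants below depend on $P_0$ only through $\mathcal Y$ or $K$, and never on $n$ or $N$.

**Theorem 2 (Gaussian approximation).** *Suppose Assumption 1 holds, and let $\gamma>0$. On an extension of the probability space there is a standard normal $G$ such that*
$$
\Pr\left\{\left|\hat\psi_{\rm iso}-\psi_0-\frac{\sigma_n}{\sqrt n}G\right|>C\frac{\log^4n}{n}\right\}\le Cn^{-\gamma},
$$
*where $C$ depends only on $\gamma$ and on $\mathcal Y$ or $K$.*

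**Corollary 1 (Bias, risk, and Wald inference).** *Under Assumption 1,*
$$
|E\hat\psi_{\rm iso}-\psi_0|+\left|\{E(\hat\psi_{\rm iso}-\psi_0)^2\}^{1/2}-\frac{\sigma_n}{\sqrt n}\right|\le C\frac{\log^4n}{n}.
$$
*If also $\sigma_n\ge\sigma_*>0$, then, with $C$ depending additionally on $\sigma_*$,*
$$
\sup_x\left|\Pr\{\sqrt n(\hat\psi_{\rm iso}-\psi_0)\le x\hat\sigma\}-\Phi(x)\right|\le C\frac{\log^4n}{\sqrt n}.
$$

Thus the bias that leave-one-out calibration removes is already of nearly parametric order. The next result shows that the powers of $n$ in the bias and Berry–Esseen bounds cannot be improved.

**Proposition 1 (Sharpness).** *There is a fixed law with binary outcomes for which, with linear interpolation, the bias is $-(1-\rho)\{1+o(1)\}/(2n)$. There is another, with $\sigma_n=1/2$, for which the supremum in Corollary 1 is at least $c/\sqrt n$ for all even $n$.*

### 4.2 Finite populations and randomized trials

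Now fix $M$ arbitrary pairs $(t_i,y_i)\in\mathbb R\times\mathcal Y$, where $\mathcal Y$ is finite, and let $\mathbb P_M$ be their empirical law. Label a simple random sample of size $n$, where $3\le n<M$. The target is $\mathbb P_MY$, and we put $s_M^2=(1-\rho)\mathcal R(\mathbb P_M)$.

**Theorem 3 (Design-based Gaussian approximation).** *For every $\gamma>0$ there is a standard normal $G$, on an extension of the probability space, such that*
$$
\Pr\left\{\left|\hat\psi_{\rm iso}-\mathbb P_MY-\frac{s_M}{\sqrt n}G\right|>C\frac{\log^4n}{n}\right\}\le Cn^{-\gamma},
$$
*where $C$ depends only on $\gamma$ and $\mathcal Y$. Corollary 1 holds with $\psi_0$, $\sigma_n$, and $\hat\sigma^2$ replaced by $\mathbb P_MY$, $s_M$, and $(1-\rho)\mathcal R(\mathbb P_n)$.*

Each arm of a completely randomized trial is a simple random sample. With binary potential outcomes and at least $n$ units per arm, the isotonic-adjusted treatment-effect estimator therefore has bias $O(\log^4n/n)$ under randomization alone.

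## 5 Conclusion

Isotonic calibration matches the best monotone adjustment while keeping, up to logarithms, the bias and coverage accuracy of a parametric estimator. Selecting the blocks reveals nothing about their masses under Dirichlet weights, and ordinary sampling inherits the consequences to order $\log^4n/n$.

**Limitations.** We have not optimized the logarithms. The constants are not explicit, so the results do not rule out the undercoverage that van der Laan and van der Laan (2026) observe at small $n$. Continuous outcomes whose conditional variance approaches zero are not covered, and we do not know whether Theorem 2 holds uniformly over all bounded outcomes.

## Appendix A. Proof of the exact identities

*Proof of Theorem 1.* **Part 1.** Fix a partition $\pi$ of the score values into intervals. It is the block partition of $g_Q$ exactly when two conditions hold:

- the means $Q(Y\mid T\in B)$ increase strictly across $B\in\pi$;
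- every initial segment of each $B$ has mean at least that of $B$.

Both conditions involve only the conditional laws $Q(\cdot\mid T\in B)$. For fixed $\pi$, these laws are independent of $(Q(B))_{B\in\pi}$, because a sum of independent gamma variables with common scale is independent of their proportions. This proves the conditional law of the masses. It follows that
$$
E[QY\mid\mathcal G]=\sum_BP(B)\,Q(Y\mid T\in B)=\Psi .
$$

**Part 2.** The formula $g_Q(t)=\max_{i\le t}\min_{j\ge t}Q(Y\mid i\le T\le j)$ shows that $g_Q$ is bounded and Lipschitz in $(\log W_z)_z$. On the set of weights producing a given partition, it equals the smooth block-average formula. Two locally Lipschitz functions have the same gradient almost everywhere on the set where they agree. Writing $u_z=y_z-g_Q(t_z)$, and $B_z$ for the block containing $t_z$, we therefore have, almost everywhere,
$$
\frac{\partial u_z}{\partial W_z}=-\frac{u_z}{W(B_z)},\qquad
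\frac{\partial\Psi}{\partial W_z}=\frac{P(B_z)u_z}{W(B_z)} .
$$

The terms $W_zu_z$ sum to zero on each block, so $\alpha(\Psi-PY)=\sum_z(W_z-\lambda_z)u_z$. Apply the gamma integration-by-parts formula
$$
E[(W_z-\lambda_z)F]=E[W_z\,\partial F/\partial W_z]
$$
to $F=u_z\varphi(\Psi)$, and sum over $z$. This gives
$$
\alpha E[(\Psi-PY)\varphi(\Psi)]
=E\left[-\varphi(\Psi)\sum_z\frac{W_zu_z}{W(B_z)}+\varphi'(\Psi)\sum_z\frac{P(B_z)W_zu_z^2}{W(B_z)}\right].
$$
The first sum vanishes block by block. The second equals $\kappa$.

**Part 3.** Taking $\varphi(x)=x-PY$ gives $\alpha\operatorname{Var}(\Psi)=E\kappa$. Part 1 gives $\kappa=E[\mathcal R(Q)\mid\mathcal G]$. Finally,
$$
E\mathcal R(Q)\le E\operatorname{Var}_Q(Y-g_P)=\frac{\alpha}{\alpha+1}\mathcal R(P).\qquad\square
$$

## Appendix B. Supporting lemmas

**Proof convention.** Put $L=\log n$ and $\epsilon=L/n$. A bound holds *with high probability* (w.h.p.) if, for every $\gamma$, it holds with probability at least $1-Cn^{-\gamma}$. Constants, including those in $\lesssim$ and $O(\cdot)$, may depend on $\gamma$ and on $\mathcal Y$ or $K$. Polynomially many such bounds hold simultaneously w.h.p., and we may assume that $n$ exceeds any given constant. Successive couplings are joined by the gluing lemma.

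We use two published couplings.

**(S)** (Sakhanenko, 1984.) Let $\xi_i$ be finitely many independent centered variables with $E[|\xi_i|^3e^{|\xi_i|/\beta}]\le\beta E\xi_i^2$. They can be coupled with independent centered normals $\zeta_i$ of the same variances so that, for an absolute constant $c>0$,
$$
E\exp\Big\{\frac c\beta\max_k\Big|\sum_{i\le k}(\xi_i-\zeta_i)\Big|\Big\}\le1+\frac1\beta\Big(\sum_iE\xi_i^2\Big)^{1/2}.
$$

**(KMT)** (Komlós, Major and Tusnády, 1975.) Independent uniforms $U_1,\dots,U_s$ can be coupled with a Brownian bridge $\mathbb B$ so that, for absolute constants and all $x\ge0$,
$$
\Pr\Big\{\sup_u\big|\#\{i:U_i\le u\}-su-\sqrt s\,\mathbb B(u)\big|>c_1\log s+x\Big\}\le c_2e^{-c_3x}.
$$

**Lemma 1 (Concentration).** *Let $\alpha\ge n$.*

(a) *In the model of Section 3, for each fixed $\phi$ with $|\phi|\lesssim1$, w.h.p.*
$$
|(W-\lambda)\phi|+\alpha|(Q-P)\phi|\lesssim\sqrt{L\,\lambda|\phi|}+L .
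$$

(b) *Let $P$ be a law on $\mathbb R\times\mathcal Y$. Let $\hat P$ be either $Q$ or the empirical law of at least $n$ draws from $P$, with or without replacement. Then w.h.p., for all intervals $I$ and all $y\in\mathcal Y$,*
$$
\big|\sqrt{\hat P(I\times\{y\})}-\sqrt{P(I\times\{y\})}\big|\lesssim\sqrt\epsilon,
\qquad
\big|\sqrt{\mathcal R(\hat P)}-\sqrt{\mathcal R(P)}\big|\lesssim\sqrt\epsilon .
$$

*Proof.* The identity $\log Ee^{\theta W\phi}=-\lambda\{\log(1-\theta\phi)\}$ gives Bernstein's inequality for $W\phi$. Applying it also to $\phi=1$ and normalizing proves (a).

For a fixed set, the first bound in (b) follows from (a) or from Bernstein's inequality, which remains valid without replacement (Hoeffding, 1963). Here we use that $|u-v|\lesssim\sqrt{\epsilon v}+\epsilon$ implies $|\sqrt u-\sqrt v|\lesssim\sqrt\epsilon$. For each $y$, quantiles provide $O(n^2)$ intervals that bracket every interval to within $P$-mass $2/n$. A union bound gives uniformity.

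In the definition of $\mathcal R$, we may restrict $g$ to take values in $[\min\mathcal Y,\max\mathcal Y]$. Each set $\{(t,y):(y-g(t))^2>s\}$ is then a disjoint union of at most $2|\mathcal Y|$ sets of the form $I\times\{y\}$, and is empty for $s$ above a constant. Integrating over $s$ and using the triangle inequality in $L^2$ gives
$$
\big|\sqrt{\hat P(Y-g)^2}-\sqrt{P(Y-g)^2}\big|\lesssim\sqrt\epsilon
$$
uniformly in $g$. Now take infima. $\square$

**Lemma 2 (Coupling a sample with Dirichlet weights).** *In the setting of Section 4.2, let $\alpha=n/(1-\rho)$, so that $n\le\alpha\le2n^2$. The sample can be coupled with $Q\sim\mathrm{Dir}(\alpha\mathbb P_M)$ so that w.h.p.*
$$
\sup_{I,y}|(\mathbb P_n-Q)(I\times\{y\})|\lesssim\epsilon .
$$

*Proof.* Order the units by outcome and then by score, so that each $I\times\{y\}$ is a run of consecutive units. Let $D(k)$ be the number of sampled units among the first $k$, minus $\rho k$. Put $v=nN/M$. We first construct a Brownian bridge $\mathbb B$ with
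$$
\max_k|D(k)-\sqrt v\,\mathbb B(k/M)|\lesssim L\quad\text{w.h.p.} \tag{2}
$$
Passing to the complement of the sample only changes the sign of $D$. We may therefore take the sample size to be $n_*=\min(n,N)$, and then $n_*/2\le v\le n_*$. If $n_*\le L$, any bridge satisfies (2), so assume $n_*>L$. All bounds below hold w.h.p., uniformly in $k$.

Select units independently with probability $n_*/M$, and let $A(k)$ count those selected among the first $k$. By (S),
$$
A(k)-n_*k/M=\sqrt v\,\{\mathbb B_1(k/M)+Zk/M\}+O(L),
$$
where the bridge $\mathbb B_1$ and the standard normal $Z$ are independent. The excess $R=A(M)-n_*$ satisfies $R=\sqrt vZ+O(L)=O(\sqrt{n_*L})$.

If $R\ge0$, delete $R$ selected units at random. Otherwise add $|R|$ unselected units at random. By symmetry, the result is a simple random sample. In either case the corrections are drawn from a pool of at least $n_*$ units, whose index distribution function $F$ satisfies $|F(k)-k/M|\lesssim\sqrt{L/n_*}$.

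Choose the corrections as the first $|R|$ distinct values of $F^{-1}(U_1),F^{-1}(U_2),\dots$, using fresh uniforms. Each of the first $|R|$ draws is a repeat with conditional probability at most $|R|/n_*$, so there are $O(L)$ repeats among them. Put $s=\lceil\sqrt v|Z|\rceil=|R|+O(L)$. Every interval of length $O(\sqrt{L/n_*})$ contains $O(L)$ of $U_1,\dots,U_s$. Hence the number of corrections among the first $k$ units is
$$
\#\{i\le s:U_i\le k/M\}+O(L)=sk/M+\sqrt s\,\mathbb B_2(k/M)+O(L).
$$
Here (KMT) is applied conditionally on the first stage, so $\mathbb B_2$ is independent of that stage.

The corrections cancel the term $\sqrt vZk/M$ up to $O(L)$. Absorbing their sign into $\mathbb B_2$, we get
$$
D(k)=(\sqrt v\,\mathbb B_1+\sqrt s\,\mathbb B_2)(k/M)+O(L).
$$
Given $Z$, the process $\mathbb B=(\sqrt v\,\mathbb B_1+\sqrt s\,\mathbb B_2)/\sqrt{v+s}$ is a Brownian bridge. Both $\sqrt{v+s}-\sqrt v$ and $\sup|\mathbb B|$ are $O(\sqrt L)$, which proves (2).

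Next let $\Gamma$ be a standard gamma process on $[0,\alpha]$. Apply (S) to its increments over $\lceil\alpha\rceil$ equal subintervals. On each subinterval, $\Gamma$ and the coupled Brownian motion oscillate by $O(L)$. Gluing along the bridge, we obtain
$$
\Gamma(\alpha u)-u\Gamma(\alpha)=\sqrt\alpha\,\mathbb B(u)+O(L)
$$
uniformly in $u$. Since $\Gamma(\alpha)=\alpha+O(\sqrt{\alpha L})$, it follows that
$$
\Gamma(\alpha u)/\Gamma(\alpha)-u=\alpha^{-1/2}\mathbb B(u)+O(L/\alpha).
$$
Give unit $i$ the weight $\Gamma(\alpha i/M)-\Gamma(\alpha(i-1)/M)$, and let $Q$ be the normalized measure. Because $\sqrt v/n=\alpha^{-1/2}$, comparison with (2) finishes the proof. $\square$

**Lemma 3 (Coupling from a Stein kernel).** *Let $U$ be bounded, and suppose $E[U\varphi(U)]=E[\kappa\varphi'(U)]$ for all continuously differentiable $\varphi$. Suppose that $0\le\kappa\lesssim1$ and that $|\sqrt\kappa-\sigma|\lesssim\sqrt\epsilon$ w.h.p., for a constant $0\le\sigma\lesssim1$. Then there is a standard normal $G$ with $|U-\sigma G|\lesssim L\sqrt\epsilon$ w.h.p.*

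*Proof.* Add an independent $N(0,\epsilon)$ variable to $U$, and add $\epsilon$ to $\kappa$. This preserves the identity for compactly supported $\varphi$, as well as the bounds on $\kappa$, and it changes $U$ by $O(\sqrt{L\epsilon})$ w.h.p. Now $U$ has mean zero and a smooth positive density $p$. The function $\bar\kappa(u)=E[\kappa\mid U=u]$ satisfies $\bar\kappa(u)p(u)=\int_u^\infty xp(x)\,dx$, which vanishes as $u\to\pm\infty$.

Let $g=\Phi^{-1}\circ F_U$, $G=g(U)$, and $\Delta=U-\sigma G$. Let $\chi$ be bounded, nondecreasing, and Lipschitz. Integrate by parts on $\{|U|\le r\}$, once in $U$ and once in $G$. As $r\to\infty$,
$$
E[\Delta\chi(\Delta)]=E\big[\chi'(\Delta)\{\bar\kappa+\sigma^2-\sigma\bar\kappa g'-\sigma/g'\}(U);\ |U|\le r\big]+o(1).
$$
Since $\bar\kappa g'+1/g'\ge2\sqrt{\bar\kappa}$ and $x\mapsto(\sqrt x-\sigma)^2$ is convex,
$$
E[\Delta\chi(\Delta)]\le E[\chi'(\Delta)(\sqrt\kappa-\sigma)^2].
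$$

Let $\delta=C\sqrt\epsilon$ and $\pi=\Pr(|\sqrt\kappa-\sigma|>\delta)$. For $x\ge2$, take $\chi(u)=\exp\{\min(u/\delta,x)\}$. Then
$$
E[(\Delta-\delta)\chi(\Delta)]\le C\pi e^x/\delta .
$$
The integrand is always at least $-\delta$, and it is at least $\delta e^x$ when $\Delta\ge x\delta$. Therefore $\Pr(\Delta\ge x\delta)\le e^{-x}+C\pi/\delta^2$. Take $x$ to be a large multiple of $L$, and repeat the argument for $-U$. $\square$

## Appendix C. Stability of isotonic level sets

By (1) and Lemma 2, the sublevel sets of the sample fit nearly minimize the Dirichlet objective. With no smoothness or margin condition, a near-minimizer may lie far from the minimizer. The next lemma shows that this happens for few levels $a$.

Let $P$ be a law on $\{1,\dots,d\}\times\mathcal Y$ that gives every score positive mass. Assume $d\le n\le\alpha\le2n^2$, and put $b=1+\max_{y\in\mathcal Y}|y|$. Define
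$$
S_a(j)=W\{(Y-a)1(T\le j)\},\qquad 0\le j\le d .
$$
Let $\tau_a$ be the largest minimizer of $S_a$. By (1), $\{g_Q\le a\}=\{1,\dots,\tau_a\}$, so $\tau_a$ is nondecreasing in $a$.

**Lemma 4 (Stability).** *Fix $h\ge1$, and let $J_a=\{j:S_a(j)\le S_a(\tau_a)+h\}$. Then w.h.p.*
$$
\int_{-b}^b\max_{j\in J_a}\big|(Q-P)(T\le j)-(Q-P)(T\le\tau_a)\big|\,da\lesssim\frac{hL^3}{\alpha}.
$$

*Proof.* Write $\lambda(i,j]$ and $W(i,j]$ for the masses of $\{i<T\le j\}$. Define the right width
$$
w_a=\max\{\lambda(\tau_a,j]:j\in J_a,\ j\ge\tau_a\}.
$$
Fix $\gamma$, and let $k_0\ge16$ be a sufficiently large multiple of $L$. By Lemma 1(a), any given interval with $\lambda(i,j]\ge k_0$ satisfies
$$
\tfrac12\lambda(i,j]\le W(i,j]\le2\lambda(i,j] \tag{3}
$$
with probability at least $1-Cn^{-\gamma-3}$. Fix $k\in[k_0,\alpha]$.

**Step 1: distant near-ties are unlikely.** Fix $t\in\{0,\dots,d\}$ and $a\notin\mathcal Y$. Put $r_a=\operatorname{dist}(a,\mathcal Y)$ and $x_a=h\sqrt{L/k}/r_a$. Define the events
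$$
\begin{aligned}
H_{a,t}&=\{S_a(j)>S_a(t)\text{ for all }j>t\},\\
H_{a,t}^+&=H_{a,t}\cap\{S_a(j)>S_a(t)+h\text{ whenever }\lambda(t,j]\ge k\}.
\end{aligned}
$$
Both depend only on weights with score above $t$. Write $p_{a,t}=\Pr(H_{a,t})$. We claim that
$$
\Pr(H_{a,t}\setminus H_{a,t}^+)\le C\min(1,x_a)\,p_{a,t}+Cn^{-\gamma-3}. \tag{4}
$$

This is trivial if $x_a>1$ or $\lambda(t,d]<k$. Otherwise, let $j_*$ be the first index with $\ell:=\lambda(t,j_*]\ge k$, and put $\theta=4h/(r_a\ell)$. Then $\theta\sqrt{\ell L}\le4x_a$ and $\theta\le1$. For the atoms with $t<t_z\le j_*$, apply the map
$$
W_z\mapsto W_ze^{s_z\theta},\qquad s_z=\operatorname{sign}(y_z-a).
$$
Sums over $z$ in this step run over those atoms. Let $\mathcal A$ be the event that (3) holds for $(t,j_*]$ and that $|\sum_zs_z(W_z-\lambda_z)|\le C\sqrt{\ell L}$. By Lemma 1(a), $\Pr(\mathcal A^c)\le Cn^{-\gamma-3}$.

The map does not decrease $S_a(j)-S_a(t)$ for any $j>t$. On $\mathcal A$, it increases this difference by at least $(\theta/2)r_a(\ell/2)=h$ for every $j\ge j_*$. It therefore sends $H_{a,t}\cap\mathcal A$ into $H_{a,t}^+$. A change of variables in the gamma densities gives $\Pr(H_{a,t}^+)\ge E[\Lambda;H_{a,t}\cap\mathcal A]$, where, on $\mathcal A$,
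$$
\log\Lambda=\sum_z\{s_z\theta\lambda_z-(e^{s_z\theta}-1)W_z\}\ge-C\theta\sqrt{\ell L}-2\theta^2\ell\ge-Cx_a .
$$
Hence $\Pr(H_{a,t}^+)\ge(1-Cx_a)p_{a,t}-\Pr(\mathcal A^c)$, which is (4).

**Step 2: revealing the fit from left to right.** We split the walk at its minimum, as in Millar (1978). Let $\mathcal F_a$ be generated by $\tau_a$ and the weights with score at most $\tau_a$. For $a'<a$, the index $\tau_{a'}$ is the largest minimizer of $S_{a'}$ on $\{0,\dots,\tau_a\}$. Thus $(\mathcal F_a)$ is a filtration.

The event $\{\tau_a=t\}$ is the intersection of $H_{a,t}$ with an event determined by the weights with score at most $t$. Given $\mathcal F_a$, on $\{\tau_a=t\}$, the remaining weights therefore have their original law conditioned on $H_{a,t}$. By (4),
$$
\Pr(w_a\ge k\mid\mathcal F_a)\le q_a:=C\min(1,x_a)+Cn^{-\gamma-3}/p_{a,\tau_a}.
$$
We have $E[1/p_{a,\tau_a}]\le d+1$. By Markov's inequality, the second term integrates over $[-b,b]$ to at most $1/n\lesssim k^{-1/2}$, except with probability $Cn^{-\gamma-1}$. Integrating the first term costs a logarithm near each point of $\mathcal Y$, since $h\sqrt{L/k}\gtrsim1/n$. So
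$$
\int_{-b}^bq_a\,da\lesssim hL^{3/2}/\sqrt k . \tag{5}
$$

**Step 3: concentration over levels.** Put $\delta=4h/k$. Let $E_a$ be the event that some $j\in J_a$ with $\tau_a<j\le\tau_{a+\delta}$ has $\lambda(\tau_a,j]\ge k$. Then $E_a\in\mathcal F_{a+\delta}$ and $\Pr(E_a\mid\mathcal F_a)\le q_a$.

If (3) holds for all intervals of $\lambda$-mass at least $k_0$, then $w_a\ge2k$ implies $E_a$. To see this, let $j$ attain $w_a$ and write $\tau'=\tau_{a+\delta}$. There is nothing to prove if $j\le\tau'$. If $j>\tau'$, then
$$
S_a(j)-S_a(\tau')=S_{a+\delta}(j)-S_{a+\delta}(\tau')+\delta W(\tau',j]\ge\delta W(\tau',j].
$$
It follows that $\tau'\in J_a$ and that $W(\tau',j]\le h/\delta=k/4$. By (3), $\lambda(\tau',j]<k$. Hence $\lambda(\tau_a,\tau']>k$, and $E_a$ holds.

For $u\in[0,\delta)$, let $X_u$ be the sum of $1_{E_a}-2q_a$ over $a\in(u+\delta\mathbb Z)\cap[-b,b]$. Since $E[e^{1_{E_a}}\mid\mathcal F_a]\le e^{2q_a}$, successive conditioning gives $Ee^{X_u}\le1$ for almost every $u$. Jensen's inequality, applied to the average over $u$, gives
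$$
E\exp\Big\{\frac1\delta\int_{-b}^b(1_{E_a}-2q_a)\,da\Big\}\le1 .
$$
Combining this with (5), except with probability $Cn^{-\gamma-1}$,
$$
\operatorname{Leb}\{a\in[-b,b]:w_a\ge2k\}\lesssim hL^{3/2}/\sqrt k+\delta L\lesssim hL^{3/2}/\sqrt k .
$$

**Step 4: summing over scales.** Apply the last bound to the $O(L)$ values $k=2^ik_0\le\alpha$. Since $\sqrt{w_a}\le\sqrt{2k_0}+\sum_k2\sqrt k\,1(w_a\ge2k)$, we obtain
$$
\int_{-b}^b\sqrt{w_a}\,da\lesssim hL^{5/2}.
$$
By Lemma 1(a), w.h.p. every score interval $I$ satisfies $\alpha|(Q-P)(I)|\lesssim\sqrt{L\lambda(I)}+L$. This proves the lemma for the maximum over $j\ge\tau_a$.

For $j<\tau_a$, apply the same argument after the reflection $(t,y,a)\mapsto(d+1-t,-y,-a)$. The reflection reverses $S_a$ up to an additive constant, and the minimizer is unique for all but finitely many $a$. $\square$

## Appendix D. Proofs of the Gaussian approximations

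We first treat approximate isotonic fits in a finite population.

**Lemma 5 (Transfer).** *In the setting of Section 4.2, fix a constant $C_1$. There is a standard normal $G$ with the following property w.h.p. Every nondecreasing $f:\mathbb R\to[-b,b]$ such that*
$$
\mathbb P_n\{(Y-a)1(f\le a)\}\le\min_{A\text{ lower}}\mathbb P_n\{(Y-a)1_A(T)\}+C_1\epsilon\quad\text{for all }a\in[-b,b) \tag{6}
$$
*satisfies*
$$
\mathbb P_nY-(\mathbb P_n-\mathbb P_M)f=\mathbb P_MY+s_MG/\sqrt n+O(L^4/n).
$$

*Proof.* Coarsen the population scores by the map $t\mapsto\lceil n\mathbb P_M(T\le t)\rceil$, and number the resulting cells $1,\dots,d$, where $d\le n$. Apart from its smallest score, each cell has mass at most $1/n$. So every lower set can be enlarged to a union of initial cells by adding an interval of $\mathbb P_M$-mass at most $1/n$. By Lemma 1(b), w.h.p. all such intervals have $\mathbb P_n$-mass $O(\epsilon)$.

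Let $P$ and $Q$ be the coarsened versions of $\mathbb P_M$ and of the Dirichlet measure in Lemma 2. Then $Q\sim\mathrm{Dir}(\alpha P)$ with $\alpha=n/(1-\rho)$. Replacing the population isotonic fit by its minimum on each cell shows that $0\le\mathcal R(P)-\mathcal R(\mathbb P_M)\lesssim1/n$.

Let $\{1,\dots,j_a\}$ be the enlargement of $\{f\le a\}$. By (6) and Lemma 2, $j_a$ minimizes $j\mapsto Q\{(Y-a)1(T\le j)\}$ to within $O(\epsilon)$. Since $\sum_zW_z\le2\alpha$ w.h.p., we have $j_a\in J_a$ for a deterministic $h=C\alpha\epsilon\ge1$. Moreover,
$$
(\mathbb P_n-\mathbb P_M)(f\le a)=(Q-P)(T\le j_a)+O(\epsilon).
$$
Use the formula $f=b-\int_{-b}^b1(f\le a)\,da$, its analogue for $g_Q$, and Lemma 4 to get
$$
(\mathbb P_n-\mathbb P_M)f=(Q-P)g_Q+O(\epsilon L^3).
$$
Since $\mathbb P_nY=QY+O(\epsilon)$ and $Qg_Q=QY$, this yields
$$
\mathbb P_nY-(\mathbb P_n-\mathbb P_M)f=\Psi+O(L^4/n). \tag{7}
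$$
None of the exceptional events depends on $f$.

By part 2 of Theorem 1, $U=\sqrt\alpha(\Psi-\mathbb P_MY)$ has Stein kernel $\kappa$. Also,
$$
\mathcal R(Q)-\kappa=\sum_B\{Q(B)-P(B)\}\operatorname{Var}_Q(Y\mid T\in B).
$$
By part 1 of Theorem 1, we may apply Lemma 1(a) to this sum conditionally on $\mathcal G$. This gives $|\sqrt{\mathcal R(Q)}-\sqrt\kappa|\lesssim\sqrt\epsilon$ w.h.p. Lemma 1(b) and the coarsening bound then give $|\sqrt\kappa-\sqrt{\mathcal R(\mathbb P_M)}|\lesssim\sqrt\epsilon$. By Lemma 3, w.h.p.
$$
\Psi=\mathbb P_MY+\sqrt{\mathcal R(\mathbb P_M)/\alpha}\;G+O(L^{3/2}/n).
$$
Since $\mathcal R(\mathbb P_M)/\alpha=s_M^2/n$, the claim follows from (7). $\square$

*Proof of the coupling in Theorem 3.* By (1), $\hat f$ satisfies (6). Also $\hat\psi_{\rm iso}=\mathbb P_nY-(\mathbb P_n-\mathbb P_M)\hat f$. Apply Lemma 5. $\square$

*Proof of Theorem 2.* **Case (i).** Give each unlabeled unit a latent outcome, so that the $M$ pairs are i.i.d. from $P_0$. Given their empirical law $\mathbb P_M$, the labeled pairs form a simple random sample. Lemma 5 supplies a variable $G_1$ that is standard normal given $\mathbb P_M$, and hence independent of it.

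By (S), there is a standard normal $G_2$ such that w.h.p.
$$
\mathbb P_MY=\psi_0+\sqrt{\operatorname{Var}(Y)/M}\;G_2+O(\log M/M).
$$
We construct $G_2$ from $\mathbb P_MY$ and fresh randomness, so it is independent of $G_1$. Lemma 1(b) gives $|\sqrt{\mathcal R(\mathbb P_M)}-\sqrt{\mathcal R(P_0)}|\lesssim\sqrt\epsilon$, and $|G_1|\lesssim\sqrt L$ w.h.p. Therefore
$$
\hat\psi_{\rm iso}-\psi_0=\frac{\sqrt{(1-\rho)\mathcal R(P_0)}\,G_1+\sqrt{\rho\operatorname{Var}(Y)}\,G_2}{\sqrt n}+O(L^4/n).
$$
The numerator is exactly $N(0,\sigma_n^2)$.

**Case (ii).** We reduce to a discrete outcome with the same first two conditional moments. Let $\mathcal Y$ be a grid on $[-2K,2K]$ that contains the endpoints and has mesh at most $2/K$. Consider two laws with mean $\eta(t)$:

- the law on the grid neighbors of $\eta(t)$, which has variance at most $K^{-2}$;
- the law on $\{-2K,2K\}$, which has variance at least $3K^2$.

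Assumption 1(ii) gives $K^{-2}\le\operatorname{Var}(Y\mid T)\le2K^2$. A mixture of the two laws therefore defines $Y'\in\mathcal Y$ with the same conditional mean and variance as $Y$. Replacing $Y$ by $Y'$ leaves $\psi_0$ and $\sigma_n$ unchanged.

Condition on the scores and sort the labeled units by score. The centered versions of $Y_i$ and $Y_i'$ both satisfy the condition in (S), with $\beta$ depending only on $K$. Couple both sequences to the same Gaussian sequence, and draw the unlabeled $Y'$ independently given their scores. The pairs $(T_i,Y_i')$ are then i.i.d., and w.h.p.
$$
\sup_{I\text{ interval}}|\mathbb P_n\{(Y-Y')1_I(T)\}|\lesssim\epsilon . \tag{8}
$$

Let $f$ be $\hat f$ clipped to $[-b,b]$. By (1) and (8), $f$ satisfies (6) for the outcome $Y'$. On $A=\{\hat f>b\}$ we have $\mathbb P_n\{(Y-b)1_A\}\ge0$, whereas $Y'-b\le-1$. So (8) gives $\mathbb P_n(A)\lesssim\epsilon$, and Lemma 1(b) gives $\mathbb P_M(A)\lesssim\epsilon$. The same holds for $\{\hat f<-b\}$. Since $\|\hat f\|_\infty\le\max_{i\le n}|Y_i|\lesssim L$ w.h.p.,
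$$
\hat\psi_{\rm iso}=\mathbb P_nY'-(\mathbb P_n-\mathbb P_M)f+O(L\epsilon).
$$
Lemma 5 holds simultaneously over $f$, so the argument of case (i) applies to $(T,Y')$. $\square$

*Proof of Corollary 1 and of its version in Theorem 3.* We have $E|\hat\psi_{\rm iso}|^4\le E\max_{i\le n}|Y_i|^4\lesssim n$. Apply Theorem 2 with $\gamma=5$, and use the Cauchy–Schwarz inequality on the exceptional event. This gives
$$
\|\hat\psi_{\rm iso}-\psi_0-\sigma_nG/\sqrt n\|_{L^2}\lesssim L^4/n,
$$
which implies the bounds on bias and root mean squared error.

The labeled residuals have mean zero and are orthogonal to $\hat f$. Hence
$$
\hat\sigma^2=\rho\operatorname{Var}_{\mathbb P_n}(Y)+(1-\rho)\mathcal R(\mathbb P_n)+\rho(1-\rho)\{\operatorname{Var}_{\mathbb P_N^U}(\hat f)-\operatorname{Var}_{\mathbb P_n}(\hat f)\}.
$$
Clip $Y$ at $\pm CL$. W.h.p. this changes no labeled outcome, and it changes $\sigma_n^2$ by $O(1/n)$. By the Vapnik–Chervonenkis inequality, w.h.p. both $\mathbb P_n$ and $\mathbb P_M$ are within $O(\sqrt\epsilon)$ of $P_0$ on all rectangles.

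For monotone $g$ with $|g|\le CL$, the functions $Y$ and $g(T)$ are signed mixtures of rectangle indicators with total weight $O(L)$. Their squares and their product are such mixtures with total weight $O(L^2)$. Using $(1-\rho)(\mathbb P_N^U-\mathbb P_n)=\mathbb P_M-\mathbb P_n$ for the last term of $\hat\sigma^2$, we obtain $|\hat\sigma^2-\sigma_n^2|\lesssim L^2\sqrt\epsilon$.

When $\sigma_n\ge\sigma_*$, it follows that w.h.p.
$$
\sqrt n(\hat\psi_{\rm iso}-\psi_0)/\hat\sigma=G+O(L^4/\sqrt n).
$$
The normal density is bounded, so this proves the Berry–Esseen bound. The finite-population proof is the same, with Lemma 1(b) controlling $\mathcal R(\mathbb P_n)-\mathcal R(\mathbb P_M)$. $\square$

*Proof of Proposition 1.* With probability $1/2$, let $(T,Y)=(0,0)$. Otherwise let $Y=1$ and let $T$ be uniform on $(0,1)$. Since $\mathbb P_n\hat f=\mathbb P_nY$, the bias is $(1-\rho)(EP_0\hat f-1/2)$.

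Suppose that $k$ labels equal one, with $0<k<n$, and let $T_*$ be the smallest of their scores. Then $\hat f(t)=\min(1,t/T_*)$ on $[0,1]$, so
$$
E[P_0\hat f\mid k]=\frac12-\frac1{4(k+1)}.
$$
The cases $k\in\{0,n\}$ have exponentially small probability, and $E[1/(k+1)]\sim2/n$. This proves the first claim.

For the second, let $T$ be constant and $Y\sim\mathrm{Bernoulli}(1/2)$. Then $\hat\psi_{\rm iso}$ is the labeled mean. For even $n$, the studentized statistic has an atom of order $n^{-1/2}$ at zero. $\square$
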